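# Recovering a sparse DFT from punched data is as hard as linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse discrete Fourier transform (DFT) of a signal with missing samples is commonly recovered by solving a LASSO problem. Its matrix can be applied with one FFT, and in crystallography the missing samples form a lattice of small punches. We ask whether this structure makes the problem easier than a general linear program. At high accuracy, it does not. Every linear program of size $N$ reduces in nearly linear time to one recovery problem, of any even length beyond $N$ times a polylogarithmic factor. The mask is a union of punched lattices and does not depend on the program. It removes an arbitrarily small fraction of the samples, and the solution is unique and sparse. A converse reduction shows that the two problems have the same complexity up to logarithmic factors. In three dimensions, a single lattice of cubic punches, or even a single punch, encodes every linear program of size $N$ in $\widetilde O(N^{3/2})$ voxels.

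## 1. Introduction

A signal whose DFT is sparse can often be reconstructed when some of its samples are lost. The usual estimator minimizes the squared error on the observed samples plus the $\ell_1$ norm of the spectrum. Kuang, Rao, Montoison, Pacaud and Anitescu [17] apply it to diffuse X-ray scattering, where a small region around each Bragg peak is punched out of the data. Their matrix-free interior point method, related to that of [9], handles hundreds of millions of variables. They argue that its cost is quasilinear as long as a limiting condition number stays bounded, and they propose the periodicity of the mask as a source of better preconditioners.

This suggests a question that comes before the choice of algorithm. Once the lattice and the punch are fixed, the matrix of the problem is fixed too, and only the data vary. *How hard can the recovery problem be for such a mask?* One might hope for a quasilinear algorithm that works for all data. We show that it would solve every sparse linear program of size $N$ in time $\widetilde O(N^{3/2})$, and in time $\widetilde O(N)$ if it accepts several superposed lattices. For comparison, the best general bounds we know are matrix multiplication time for linear programs [4, 22] and quadratic time for sparse linear systems [16].

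Reductions of this kind go back to Itai [15]. Kyng and Zhang [18] gave nearly linear reductions between classes of linear systems. Ding, Kyng and Zhang [7] proved that two-commodity flow is equivalent to linear programming in the same sense, and we follow their formulation. For $\ell_1$ minimization, Tillmann [19] showed that basis pursuit with a general matrix is equivalent to linear programming. In these works the input is written into the matrix or the graph, which we cannot do.

The closest result with a fixed matrix is that of De Loera and Onn [6]: every rational polytope is a three-way transportation polytope. Their table has polynomial size, which is too large to compare exponents. Our construction uses a related array of nearly linear size and realizes it inside the Fourier LASSO, where the penalty has uniform weights and there are no explicit constraints.

### Contributions

- **Equivalence with linear programming.** High-accuracy sparse DFT recovery and linear programming reduce to each other in nearly linear time (Theorem 5.2 and Corollary 5.3). The hardness holds at every sufficiently large even length, including powers of two.
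- **The crystallographic mask.** One three-dimensional lattice of cubic punches encodes any linear program of size $N$ in $\widetilde O(N^{3/2})$ voxels (Theorem 5.4).
- **Exact universality.** Every rational polytope is affinely isomorphic to the solution set of a recovery problem in which the missing samples are the multiples of three integers (Theorem 5.1).

### Summary

After the notations in §2, we define the two problems in §3 and prepare the analytic tools. In §4 we lay out a sparse matrix in a multiway array. We apply this to the three families of masks in §5 and list open questions in §6.

## 2. Notations

We identify $[n]=\{0,\dots,n-1\}$ with $\mathbb Z_n$ and write $\|\cdot\|$ for the Euclidean norm. For a finitely supported $u$ on $\mathbb Z^d$, let $\hat u(\omega)=\sum_t u_te^{2\pi \mathrm i\,\omega\cdot t}$.

A vector $x$ on $\mathbb Z_m^d$ has an expansion $x_t=\sum_l\gamma_le^{2\pi \mathrm i\, l\cdot t/m}$. Its *spectrum* is $\{l:\gamma_l\ne0\}$, and Parseval's identity gives $\sum_l|\gamma_l|\le\|x\|$.

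The integer $X\ge2$ bounds the magnitude of the input, and $\epsilon\in(0,1/2)$ is the requested accuracy. The letter $C$ denotes absolute constants. We write $u\lesssim v$ when $u\le(nX)^Cv$, where $n$ is the size of the signal. The working precision is $\zeta=2^{-K}$ for an integer $K\ge1$. Running times count bit operations, and $\widetilde O$ hides powers of $\log(nNX/\epsilon)$.

## 3. Problem formulation

### 3.1. The two problems

Signals live on $\mathbb Z_\ell^d$, with $\ell$ even, $d\in\{1,3\}$ and $n=\ell^d$. As in [17], $A$ is the real orthogonal inverse DFT matrix. Each pair of frequencies $\{t,-t\}$ with $t\neq -t$ contributes the columns
$$\sqrt{2/n}\,\cos(2\pi j\cdot t/\ell)\quad\text{and}\quad-\sqrt{2/n}\,\sin(2\pi j\cdot t/\ell),$$
and each $t=-t$ contributes $n^{-1/2}\cos(2\pi j\cdot t/\ell)$.

The *mask* $\mathcal M$ is the set of missing samples. The rows of $A$ in $\mathcal M$ form $M$, and the others form $M_\perp$. The objective is
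$$F(\beta)=\tfrac12\|b-M_\perp\beta\|^2+\|\beta\|_1 .\tag{3.1}$$
Any other penalty $\lambda>0$ is obtained by scaling $b$ and $\beta$. An *$\epsilon$-minimizer* is a vector with $F(\beta)\le\min F+\epsilon$.

**Recovery.** Given $\mathcal M$ and a rational $b$ with $\|b\|_\infty\le X$, find an $\epsilon$-minimizer.

**LP.** We are given an integer matrix $E$ without zero rows or columns and an integer vector $f$, with entries of magnitude less than $X$. We are promised that
$$\mathcal P=\{x:\ Ex=f,\ 0\le x_j\le X\}$$
is nonempty. Find $x\ge0$ with $\|Ex-f\|_\infty\le\epsilon$. The *size* of the instance is $\operatorname{nnz}(E)\lceil\log_2X\rceil$.

Bounded linear programs with inequalities and an objective reduce to this form by slack variables and bisection [7, §2.2].

The frequencies in $\mathcal Q=\{1,\dots,\ell/2-1\}^d$ belong to distinct pairs $\{t,-t\}$. We identify a function on $\mathcal Q$ with the vector $\beta$ having these cosine coefficients and no other nonzero entry. For such a vector,
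$$(A\beta)_j=\sqrt{2/n}\ \operatorname{Re}\hat\beta(j/\ell).\tag{3.2}$$

### 3.2. Prescribing the signs of the solution

A standard way to generate LASSO instances is to choose the dual solution first [23]. We use an approximate version of it to impose sign constraints. For $y\in\mathbb R^n$ and $g\in[-1,1]^n$, define
$$\Phi(\beta)=\tfrac12\|M_\perp(\beta-y)\|^2+\sum_t\big(|\beta_t|-g_t\beta_t\big).$$
Every term is nonnegative. The term of index $t$ asks for $\beta_t\ge0$ if $g_t=1$, for $\beta_t\le0$ if $g_t=-1$, and for $\beta_t=0$ if $g_t=0$.

**Lemma 3.1.** *Let $b=M_\perp(y+g)+b'$.*

*(a) If $Mg=0$ and $b'=0$, then $F-\Phi$ is constant.*

*(b) Suppose that $\|y\|\lesssim1$, $\|Mg\|\lesssim\zeta$ and $\|b'\|\le\zeta$, and that some $\bar\beta$ satisfies $\|\bar\beta\|\lesssim1$ and $\Phi(\bar\beta)\lesssim\zeta$. Then every $\zeta$-minimizer $\beta$ satisfies $\Phi(\beta)\lesssim\zeta$ and*
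$$|\theta^\top(\beta-y)|\lesssim\sqrt\zeta\,\|\theta\|+\|M\theta\|\qquad\text{for all }\theta\in\mathbb R^n.\tag{3.3}$$

*(c) Suppose in addition that $K\ge C\log(nX)$, that $g$ is a function on $\mathcal Q$ vanishing when the last coordinate exceeds $\ell/3$, and that less than a third of each grid line in the last direction is missing. Then the minimizer is unique, its support lies in that of $g$, and its active columns are linearly independent.*

*Proof.* Let $e=M^\top Mg-M_\perp^\top b'$. Expanding the square and using $M^\top M+M_\perp^\top M_\perp=I$ gives
$$F(\beta)=\Phi(\beta)+e^\top\beta+\text{constant}.$$
This proves (a).

In (b) we have $\|e\|\lesssim\zeta$ and $\|\beta\|_1\le F(0)+1\lesssim1$. Hence
$$\Phi(\beta)\le\Phi(\bar\beta)+\zeta+\|e\|\,\|\beta-\bar\beta\|\lesssim\zeta.$$
Inequality (3.3) follows from
$$\theta^\top(\beta-y)=(M_\perp\theta)^\top M_\perp(\beta-y)+(M\theta)^\top M(\beta-y).$$

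For (c), let $\beta$ be a minimizer. The vector
$$M_\perp^\top(b-M_\perp\beta)=g-e-M_\perp^\top M_\perp(\beta-y)$$
has entries $\pm1$ on the support of $\beta$. Its distance to $g$ is $\lesssim\sqrt\zeta$, hence less than $1$. So $\beta_t=0$ whenever $g_t=0$.

Now let $u$ be supported in the support of $g$, with $M_\perp u=0$. On each grid line in the last direction, $Au$ is a trigonometric polynomial of degree at most $\ell/3$ with more than $2\ell/3$ zeros. Thus $Au=0$ and $u=0$. The columns in question are therefore independent, and $F$ is strictly convex on a subspace that contains all minimizers. ∎

### 3.3. Changing the length of the transform

Our constructions will live on a group $\mathbb Z_m^d$ of special order. The next lemma moves them to any sufficiently large grid and turns each missing sample into a punch. The windows play the same role as the flat windows of the sparse FFT [14] and the resampling step of [13].

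Let $\mathcal M_0=-\mathcal M_0\subseteq\mathbb Z_m^d$, and let $\mathcal N$ be the space of real vectors with spectrum in $\mathcal M_0$. For $12K\le\rho\le\ell/(2m)$, set
$$\mathcal M=\{j\in\mathbb Z_\ell^d:\ \|j-(\ell/m)\,l\|_\infty\le\rho\ \text{ for some } l\in\mathcal M_0\},\tag{3.4}$$
with distances taken modulo $\ell$.

**Lemma 3.2.** *There are functions $w,\phi:\mathbb Z^d\to[0,1]$, supported in $[1,\ell/3]^d$, such that the maps $(Ux)_t=w_t\,x_{t\bmod m}$ and $(Vx)_t=\phi_t\,x_{t\bmod m}$ satisfy*
$$V^\top U=I,\qquad\|Ux\|_1=\|x\|_1,\qquad\|V^\top\beta\|_1\le\|\beta\|_1,$$
$$\|M_\perp Ux\|\le2n\zeta\|x\|\quad(x\in\mathcal N),\qquad\|MVx\|\le2n\zeta\|x\|\quad(x\perp\mathcal N).$$
*They can be computed in time $n(K\log n)^{O(1)}$.*

*Proof.* Let $H=\lceil\ell/\rho\rceil$, and let $\kappa$ be the $K$-fold convolution of the uniform distribution on $[H]$. It is supported in $[0,T]$, where $T=K(H-1)\le\ell/12$. If $\operatorname{dist}(\omega,\mathbb Z)\ge\rho/\ell$, then
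$$|\hat\kappa(\omega)|\le\big(2H\operatorname{dist}(\omega,\mathbb Z)\big)^{-K}\le\zeta.$$

In one dimension, put
$$w=\kappa*\mathbf 1_{[T+1,\,T+m]},\qquad \phi=\kappa*\mathbf 1_{[1,\,2T+m]}.$$
In three dimensions, take their tensor powers. They are computed by running sums. Since $m\le\ell/24$, we have $3T+m\le\ell/3$. Moreover $\phi=1$ on the support of $w$, and $w$ sums to $1$ over each residue class modulo $m$. This gives the first three claims.

If $x_t=\sum_l\gamma_le^{2\pi \mathrm i\,l\cdot t/m}$, then
$$\widehat{Ux}(j/\ell)=\sum_l\gamma_l\,\hat w(j/\ell+l/m).$$
Suppose that $x\in\mathcal N$ and $j\notin\mathcal M$. For each $l$ in the spectrum, some coordinate of $j/\ell+l/m$ is at distance at least $\rho/\ell$ from $\mathbb Z$. The sum is therefore at most $n\zeta\|x\|$ in modulus, and (3.2) gives the bound on $M_\perp Ux$.

If $j\in\mathcal M$ and $l\notin\mathcal M_0$, some coordinate is at distance at least $1/m-\rho/\ell\ge\rho/\ell$ from $\mathbb Z$. The same computation bounds $MVx$. ∎

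### 3.4. Sign sequences without low frequencies

In three dimensions we will need a vector $g$ with prescribed entries at some points, entries $\pm1$ at the others, and $Mg\approx0$. We obtain it from Güntürk's one-bit quantizer [12], after checking that the quantizer tolerates isolated prescribed outputs.

**Lemma 3.3.** *Let values $g_t\in\{0,\pm1\}$ be prescribed at some points of $\{1,\dots,T\}$, any two of which are at least $3$ apart. In time $T K^{O(1)}$ one can extend them to $g:\mathbb Z\to[-1,1]$, supported in $[1,T+100K^2]$, so that $g_t=\pm1$ at all other points of $\{1,\dots,T\}$ and*
$$|\hat g(\omega)|\le(11T+100K^2)\,\zeta\qquad\text{whenever }\operatorname{dist}(\omega,\mathbb Z)\le\frac1{4000K}.$$

*Proof.* For $j\in[K]$, let
$$n_j=1+100j^2,\qquad d_j=\prod_{i\in[K],\,i\ne j}\frac{n_i}{n_i-n_j}.$$
By Lagrange interpolation, $\sum_jd_jQ(n_j)=Q(0)$ for polynomials $Q$ of degree less than $K$. We have $d_0\le e^{\pi^2/600}<1.02$. For $j\ge1$, the identity $\prod_{i\ge1,\,i\ne j}i^2/|i^2-j^2|=2$ gives $|d_j|\le2d_0/(100j^2)$. Hence $\sum_{j\ge1}|d_j|<0.04$.

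Set $u_t=0$ for $t\le0$. For $t=1,2,\dots$, let $s_t$ be $\sum_jd_ju_{t-n_j}$ rounded toward zero to a multiple of $\zeta$, and let $u_t=s_t-g_t$. When $g_t$ is not prescribed, it is the sign of $s_t$ for $t\le T$ (with $\operatorname{sign}0=1$), and the nearest point of $[-1,1]$ to $s_t$ for $t>T$.

As long as all earlier states are bounded by $3$, we have $|s_t|\le1.02|u_{t-1}|+0.12$. Starting from $|u_{t-1}|\le1$, a free step gives $|u_t|\le1$. A prescribed step gives $|u_t|\le2.14$, and the two free steps after it give the bounds $1.31$ and $1$. By induction $|u_t|\le2.14$ for all $t$.

For $t>T$ we have $|u_t|=\max(|s_t|-1,0)$. The successive bounds are $1.31$, $0.46$ and $0$, and the state then remains zero. This proves the claim about the support.

Up to a rounding error of at most $(T+100K^2)\zeta$,
$$\hat g(\omega)=\Big(\sum_jd_je^{2\pi \mathrm i\,\omega n_j}-1\Big)\hat u(\omega).$$
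For $|\omega|\le1/(4000K)$, Taylor's formula bounds the first factor by $1.06\,(200\pi K^2|\omega|)^K/K!\le1.06\,\zeta$. The second factor is at most $3(T+2)$. ∎

### 3.5. From recovery to linear programming

The easy direction combines two known devices: writing the FFT as sparse constraints [20] and approximating a square by iterated tent maps [21].

**Proposition 3.4.** *Let $\alpha\ge1$. If LP instances of size $N$ can be solved in time $\widetilde O(N^\alpha)$, then Recovery can be solved in time $\widetilde O(n^\alpha)$ for every mask.*

*Proof.* Let $R=2nX$. A minimizer has $\|\beta\|_1\le R^2$ and residuals $|r_j|\le R/2$. Write $\beta=\beta^+-\beta^-$ with $0\le\beta_t^\pm\le R^2$.

For every length, the map $\beta\mapsto A\beta$ is computed by a linear circuit of size $\widetilde O(n)$ and depth $O(\log n)$, with fan-in two and bounded coefficients [2]. Introduce a variable and an equation for each gate, and round the coefficients and $b$ to multiples of $\zeta$. This rounding, together with violations of size $\zeta$ in the equations, changes the residuals by $\lesssim\zeta$.

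Let $\psi(\xi)=\xi(1-\xi)$ and $\tau(\xi)=\min(2\xi,2-2\xi)$. Then $4\psi=\tau+\psi\circ\tau$, and $\xi+\psi(\xi)$ is increasing for $\xi\le1$. For each residual, impose the linear constraints
$$\xi_0=\tfrac12+\tfrac{r_j}{2R},\qquad0\le\xi_i\le\tau(\xi_{i-1})\quad(1\le i\le K).$$
By induction, $\sum_{i=1}^K4^{-i}\xi_i\le\psi(\xi_0)$. The gap is at most $4^{-K}$ when the upper bounds are tight, and violations of size $\zeta$ change the inequality by $O(\zeta)$. Since $r_j^2=R^2(1-4\psi(\xi_0))$, we obtain a linear upper estimate of $F$. Require it to be at most $\mu$.

After introducing slacks, splitting free variables and clearing denominators, this is an LP instance of size $\widetilde O(n)$. It is feasible if $\mu\ge\min F+(nX)^C\zeta$. Any solution with violations at most $\zeta$ has $F(\beta)\le\mu+(nX)^C\zeta$. Take $K=O(\log(nX/\epsilon))$ and bisect on $\mu$, each time stopping the solver at its time bound and checking its output. ∎

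## 4. Sparse matrices as arrays

Let $r=k+1\ge3$. We consider arrays indexed by the *cells* of $\Gamma=[p_0]\times\dots\times[p_k]$, and we put $P=|\Gamma|$. A *line in direction $i$* is obtained by fixing all coordinates except the $i$th. Let $\mathcal L$ be the span of the indicators of all lines.

**Definition 4.1.** The shape $(p_0,\dots,p_k)$ *has room for $N$* if there are positive integers $q_1,\dots,q_k$, with $q_1,q_2$ even and $q_1\cdots q_k\ge8N$, such that $p_i>m_i$ for all $i$, where
$$m_1=6kq_1,\qquad m_i=q_i\quad(2\le i\le k),\qquad m_0=2(m_1+\dots+m_k).$$

The next result says that forcing suitable cells to vanish cuts the graph of any sparse matrix out of the fixed space $\mathcal L$.

**Proposition 4.2.** *Let $E$ have size at most $N$, and let the shape have room for $N$. There are a set $O\subseteq\Gamma$, distinct cells $\mathrm{in}(j),\mathrm{out}(i)\in O$ for the columns and rows of $E$, and a linear map $W$ with values in $\mathcal L$, such that:*

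1. *$Wx$ vanishes outside $O$, $(Wx)_{\mathrm{in}(j)}=x_j$, $(Wx)_{\mathrm{out}(i)}=(Ex)_i$, and $\|Wx\|_\infty\le(PX)^C\|x\|_\infty$.*
2. *If $v\in\mathcal L$ and $x_j=v_{\mathrm{in}(j)}$, then $\|v-Wx\|_\infty\le(PX)^C\max_{c\notin O}|v_c|$.*
3. *$|O|\le48kN\max_ip_i$. The set $O$ and the distinguished cells can be computed in time $\widetilde O(P)$.*

*Proof.* **Step 1: gates.** As in [7, 15], we compute $Ex$ from the binary digits of $E$. A *gate* is a relation $\xi=\xi'+\xi''$, which can serve as an addition or a subtraction.

One gate, $x_0=x_0+\xi$, produces a zero. Repeated doubling produces $2^ex_j$ for $e<\lceil\log_2X\rceil$. Each $(Ex)_i$ is then accumulated from zero, with one gate and one new variable per nonzero binary digit. There are at most $2N$ gates. Every variable is a linear form in $x$, bounded by $NX\|x\|_\infty$. If the gates hold only up to an error $\eta$, every variable is within $CNX\eta$ of its linear form.

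**Step 2: ports.** Let $Z=[q_1]\times\dots\times[q_k]$. Give each gate its own point $z\in Z$ with $z_1,z_2$ even. Its three *ports* are $z$, $z+e_1$ and $z+e_2$, labelled $\xi$, $\xi'$ and $\xi''$. Let $\pi$ be the permutation of $Z$ that moves the ports of each variable in one cycle and fixes all other points.

We use Beneš's factorization [1]:
$$\pi=\pi_{2k-1}\circ\dots\circ\pi_1,$$
where each $\pi_t$ changes a single coordinate. To obtain it, write $Z=[q_1]\times Z'$ and join the $Z'$-parts of $z$ and $\pi(z)$ by an edge. This gives a $q_1$-regular bipartite multigraph. A proper edge colouring with $q_1$ colours can be found in nearly linear time [5]. First replace $z_1$ by the colour of its edge, then permute $Z'$ within each colour, and finally set the first coordinate to its target. Recurse on the middle permutations.

**Step 3: wires.** A *site* is a pair $(s,z)\in[6k]\times Z$. Merging $s$ and $z_1$ into $sq_1+z_1$ identifies the sites with $[m_1]\times\dots\times[m_k]$. The ports sit at $s=0$.

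For each $t$, colour the cycles of $\pi_t$ by a map $\chi_t:Z\to\{0,1,2\}$, so that $\chi_t(z)\ne\chi_t(\pi_tz)$ whenever $\pi_tz\ne z$. For a port $z^0$, put $z^t=\pi_tz^{t-1}$ and $s^t=3t+\chi_t(z^{t-1})$. Its *wire* is the walk
$$(0,z^0),\ (s^1,z^0),\ (s^1,z^1),\ (s^2,z^1),\ \dots,\ (s^{2k-1},z^{2k-1}),\ (0,\pi z^0),$$
with consecutive repetitions deleted. Each step changes exactly one of the $k$ coordinates.

Two wires share no site with $s>0$. Indeed, their positions differ before stage $t$ and also after it. A common site at stage $t$ would thus be the position of one wire before that stage and of the other after it. The colouring gives those two wires different values of $s^t$. Consequently each visited site is the tail of exactly one step, and it inherits a well-defined variable from the wires through it.

**Step 4: lines.** Call coordinate $0$ of a cell its *layer*. Among the first $m_0$ layers, reserve one for each pair $(i,y)$ with $1\le i\le k$ and $y\in[m_i]$. Reserve $q_1+q_2$ further *gate layers*, numbered from zero. We declare the following lines *live*, each carrying a signed variable, and we declare certain cells to be *joints*.

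- For a visited site with variable $\xi$, the line in direction $0$ over it carries $+\xi$. We call this line a *post*.
- For a step $a\to a'$ in direction $i$ with variable $\xi$, the line in direction $i$ through $a$ in layer $(i,a_i)$ carries $-\xi$. Its cells over $a$ and $a'$ are joints.
- For a gate at $z$, use gate layer $z_1+z_2$. The lines through $(0,z)$ in directions $1$ and $2$ carry $-\xi'$ and $-\xi''$. The cells over the three ports are joints.

These lines are distinct. A line of the second kind determines the tail $a$, since its layer records $a_i$. A line of the third kind determines $z$, since its layer records $z_1+z_2$.

Only the intended live lines pass through a joint. The layer $(i,y)$ contains live lines in direction $i$ only. In a gate layer, live lines in direction $2$ have an even first coordinate, and those in direction $1$ have an even second coordinate. The joints over $z+e_1$ and $z+e_2$ therefore lie on a post and one other live line.

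Let $Wx$ be the sum of the indicators of the live lines, each multiplied by the value of its signed variable. At a joint, this sum is $\xi-\xi$ or $\xi-\xi'-\xi''$, so it vanishes. Let $O$ be the set of cells that lie on a live line and are not joints. Live lines may cross at other cells, which is harmless because those cells belong to $O$.

There are at most $6N(4k-1)$ steps, as many posts, and at most $4N$ gate lines. This proves claim 3.

Write $*$ for the value $p_i-1$ of coordinate $i$. It lies outside $[m_i]$. The *foot* of a live line is its cell whose free coordinate is $*$, and no other live line contains this cell. Let $\mathrm{in}(j)$ and $\mathrm{out}(i)$ be the feet of posts carrying $x_j$ and $(Ex)_i$. Claim 1 follows.

**Step 5: stability.** Let $v\in\mathcal L$ satisfy $|v_c|\le\eta$ outside $O$. Let $v'$ be the sum of the indicators of the live lines, each multiplied by the value of $v$ at its foot. Then $|v-v'|\le\eta$ on every cell with a coordinate equal to $*$.

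Every $u\in\mathcal L$ satisfies
$$\sum_{S\subseteq\{0,\dots,k\}}(-1)^{|S|}\,u_{c^S}=0,$$
where $c^S$ is the cell $c$ with the coordinates in $S$ replaced by $*$. This holds because each line indicator is independent of one coordinate. Applying it to $v-v'$ gives $\|v-v'\|_\infty\le2^r\eta$.

Hence $|v'|\le\eta':=2^{r+1}\eta$ at all joints. The lines carrying a given variable are connected through joints that lie on exactly two live lines. Their foot values, corrected for sign, therefore agree up to $P\eta'$. The remaining joints show that these values satisfy every gate up to $CP\eta'$. By Step 1, $\|v'-Wx\|_\infty\le CrNXP\eta'$. Since $2^r\le P$ and $N\le P$, claim 2 follows. ∎

For $0<\delta\le1/4$, call a shape *admissible for $(N,\delta)$* if:

- the $p_i$ are distinct primes and $p_0$ is the largest;
- $\sum_i1/p_i\le\delta$;
- the shape has room for $N/\delta$.

Then $P\ge48kp_0N/\delta$, so claim 3 gives $|O|\le\delta P$.

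**Lemma 4.3.** *Admissible shapes exist with*
$$P\le CN\delta^{-4}\log^4(N/\delta).$$
*For fixed $r\ge3$ and fixed $\delta$, they also exist with $r$ primes of size $O(N^{1/(r-1)})$.*

*Proof.* Let $\Lambda=\lceil\log_2(16N/\delta)\rceil$, and let $p_2<p_3<\dots$ be the consecutive primes above $\Lambda/\delta$. Put $q_1=2$ and $q_i=p_i-1$ for $i\ge2$. Take the least $k\ge2$ with $q_1\cdots q_k\ge8N/\delta$. Then $r\le\Lambda$, and Chebyshev's estimate $\sum_{p\le x}\log p=\Theta(x)$ gives $p_k=O(\Lambda/\delta)$. Since $\prod_{i\ge2} p_i/q_i\le e^{2\delta}$, we get $p_2\cdots p_k=O(N\Lambda/\delta^2)$.

Let $p_1$ be the first prime above $\max(p_k,m_1)$, and $p_0$ the first prime above $\max(p_1,m_0)$. Bertrand's postulate gives $p_1=O(\Lambda/\delta)$ and $p_0=O(\Lambda^2/\delta)$. This proves the first statement.

For the second, let every $q_i$ be the least even $q$ with $q^k\ge8N/\delta$. Take the first $r$ primes above $\max(m_0,r/\delta)$, with $p_0$ the largest. ∎

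## 5. Applications

Throughout this section, $(E,f)$ is an LP instance of size at most $N$, and $\bar x\in\mathcal P$. The vector $\bar x$ is used only in the analysis.

### 5.1. Unions of combs

Fix an admissible shape and an integer $h\ge1$. As in the prime-factor FFT [11], identify $t\in\mathbb Z_P$ with the cell $(t\bmod p_i)_i$. An array is constant along direction $i$ exactly when it has period $P/p_i$. Put
$$m=2hP,\qquad\mathcal M_0=\{l\in\mathbb Z_m:\ 2hp_i\mid l\ \text{ for some }i\}.$$
The space $\mathcal N$ of real vectors with spectrum in $\mathcal M_0$ then consists of the $P$-periodic extensions of the arrays in $\mathcal L$. We identify the two spaces.

Apply Proposition 4.2, and assign an interval $I_c$ to each cell:

- $I_c=\{0\}$ outside $O$;
- $I_{\mathrm{in}(j)}=[0,X]$ and $I_{\mathrm{out}(i)}=\{f_i\}$;
- $I_c=[-Y,Y]$ on the rest of $O$, where $Y=X(PX)^C$ bounds $Wx$ for $x\in\mathcal P$.

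By claims 1 and 2, the arrays in $\mathcal L$ that respect all the intervals are exactly those in $W\mathcal P$.

Define $2P$-periodic vectors $y^0$ and $\sigma$ by setting, for $c\in[P]$,
$$y^0_c=-\min I_c,\qquad y^0_{c+P}=-\max I_c,\qquad\sigma_c=-\sigma_{c+P}=\mathbf 1_{\{c\in O\}}.$$
A shift by $P$ reverses the sign of $\sigma$, so $\sigma\perp\mathcal N$. With $\Delta(u)=\|u\|_1-\sigma^\top u$, we have
$$\Delta(y^0+v)=2h\sum_{c\in\Gamma}\operatorname{dist}(v_c,I_c)\qquad(v\in\mathcal N).\tag{5.1}$$

**Theorem 5.1.** *Let $\nu\ge3$ be an integer and $n=2h\nu P$. Let $\mathcal M\subseteq[n]$ consist of the multiples of $2hp_0,\dots,2hp_k$, so that $|\mathcal M|\le\delta n/(2h)$. There is a vector $b$ such that restriction to a set of coordinates maps the minimizers of (3.1) bijectively onto $\mathcal P$. Every minimizer has at most $\delta n/\nu$ nonzero entries.*

*In particular, three combs suffice, with $n=O(N^{3/2})$ and $|\mathcal M|=O(N)$.*

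*Proof.* Since $\nu\ge3$, the frequencies $\pm(1+\nu t)$, $t\in[m]$, are all distinct modulo $n$. Let $U_0$ place $u_t$ in the cosine coefficient of frequency $\pm(1+\nu t)$. Then
$$(AU_0u)_j=\sqrt{2/n}\ \operatorname{Re}\Big(e^{2\pi \mathrm i j/n}\sum_{t\in[m]}u_te^{2\pi \mathrm i jt/m}\Big).$$
Thus $M_\perp U_0$ vanishes on $\mathcal N$, and $MU_0$ vanishes on $\mathcal N^\perp$. It follows that $\|M_\perp U_0u\|=\operatorname{dist}(u,\mathcal N)$.

Take $y=U_0y^0$, $g=U_0\sigma$ and $b=M_\perp(y+g)$. A zero of $\Phi$ is supported in the support of $g$, so it lies in the range of $U_0$. By (5.1), the zeros of $\Phi$ are exactly the vectors $U_0(y^0+Wx)$ with $x\in\mathcal P$. By Lemma 3.1(a), these are the minimizers.

The entry of $y^0+Wx$ at $\mathrm{in}(j)\in[P]$ is $x_j$. The support of $g$ has $2h|O|\le\delta n/\nu$ elements. For the last statement, use Lemma 4.3 with $r=3$ and $\delta=1/4$, and take $h=1$ and $\nu=3$. ∎

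**Remark 1.** Two combs give only a network problem. The dual of (3.1) is the projection of $M_\perp^\top b$ onto $\{g:\|g\|_\infty\le1,\ Mg=0\}$. For $\gamma\mid n$, a signal vanishes on $\gamma\mathbb Z$ exactly when its DFT sums to zero over each class modulo $n/\gamma$. With two combs, each frequency is an edge between its two classes. The dual is then a circulation problem with separable quadratic costs, a class for which almost linear algorithms exist [3].

**Remark 2.** Any $s$ columns of $M_\perp$ have a Gram matrix bounded below by $(1-2s|\mathcal M|/n)I$, as in the uncertainty principle of Donoho and Stark [8]. The limiting condition number of [17] is therefore at most $2$ when $s|\mathcal M|\le n/4$. In Theorem 5.1, with $\delta$ fixed and the first shape of Lemma 4.3,
$$s|\mathcal M|/n\le\delta^2P=O(N\log^4N)$$
for all $h$ and $\nu$. Exceeding the Donoho–Stark bound by a factor $D$ thus leaves room for an arbitrary linear program of size $\Omega(D/\log^4D)$.

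### 5.2. Punched lattices at every length

**Theorem 5.2.** *Let $(p_0,\dots,p_k)$ be admissible for $(N,\delta)$. Let $n$ be even, and suppose that*
$$C\log(nX/\epsilon)\le\rho\le\frac n{4P}.$$
*Let $\mathcal M$ consist of the samples within distance $\rho$ of one of the lattices $(np_i/P)\mathbb Z$. Then $|\mathcal M|\le\delta n$. From any LP instance of size at most $N$, one can compute in time $\widetilde O(n)$ a rational vector $b$ and a tolerance $\zeta=(\epsilon/nX)^{O(1)}$ such that:*

1. *Every $\zeta$-minimizer of (3.1) yields, in time $\widetilde O(n)$, a vector $x\ge0$ with $\|Ex-f\|_\infty\le\epsilon$.*
2. *The minimizer is unique, has at most $\delta n$ nonzero entries, and has linearly independent active columns.*

*Proof.* There are at most $\sum_iP/p_i\le\delta P$ punches, each with at most $3\rho$ samples. This bounds $|\mathcal M|$.

Use the objects of §5.1 with $h=1$. The mask is then exactly (3.4). Choose $K$ to be a sufficiently large multiple of $\log(nX/\epsilon)$, and the constant in the statement so that $\rho\ge12K$. With $U$ and $V$ from Lemma 3.2, put
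$$y=Uy^0,\qquad g=V\sigma.$$
Let $b$ approximate $M_\perp(y+g)$ within $\zeta$, which takes one FFT.

Since $\sigma\perp\mathcal N$, we have $\|Mg\|\lesssim\zeta$. For $\bar\beta=U(y^0+W\bar x)$, Lemma 3.2 and (5.1) give
$$\Phi(\bar\beta)=\tfrac12\|M_\perp UW\bar x\|^2+\Delta(y^0+W\bar x)\lesssim\zeta.$$
So Lemma 3.1(b) and (c) apply. The support of $g$ has at most $|O|(n/(3P)+1)\le\delta n$ elements, which proves claim 2.

Let $\beta$ be a $\zeta$-minimizer, and put $u=V^\top\beta$. Then
$$\Delta(u)\le\|\beta\|_1-g^\top\beta\lesssim\zeta.$$
Apply (3.3) to $\theta=Vu'$ for unit vectors $u'\perp\mathcal N$. Since $V^\top U=I$, this gives $\operatorname{dist}(u-y^0,\mathcal N)\lesssim\sqrt\zeta$.

Let $v\in\mathcal N$ be nearest to $u-y^0$. The function $\Delta$ is $2\sqrt m$-Lipschitz, so (5.1) gives $\operatorname{dist}(v_c,I_c)\lesssim\sqrt\zeta$ for every cell. Put $x'_j=v_{\mathrm{in}(j)}$. Claim 2 of Proposition 4.2 gives $\|v-Wx'\|_\infty\lesssim\sqrt\zeta$. Reading the output cells, we find $\|Ex'-f\|_\infty\lesssim\sqrt\zeta$.

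Return $x_j=\max(u_{\mathrm{in}(j)},0)$. Since $\|x-x'\|_\infty\lesssim\sqrt\zeta$, the choice of $K$ proves claim 1. ∎

For fixed $\delta$, Lemma 4.3 allows every even length from $O\big(N\log^4N\,\log(NX/\epsilon)\big)$ on. Together with Proposition 3.4, this gives the equivalence.

**Corollary 5.3.** *For all $\alpha\ge1$ and $0<\delta\le1/4$, the following are equivalent.*

1. *LP can be solved in time $\widetilde O(N^\alpha)$.*
2. *Recovery can be solved in time $\widetilde O(n^\alpha)$ for all masks and data.*
3. *Recovery can be solved in time $\widetilde O(n^\alpha)$ when $n$ is a power of two, the mask is as in Theorem 5.2, and the minimizer is unique with at most $\delta n$ nonzero entries.*

### 5.3. One Bragg lattice in three dimensions

The masks above superpose several lattices. In three dimensions one lattice is enough, because the three axes of a cubic punch supply the three directions of the array.

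**Theorem 5.4.** *Given $N$, $X$, $\epsilon$ and an integer $\nu\ge1$, there is a side length*
$$\ell=O\big(\nu\sqrt N\,\log^2(\nu NX/\epsilon)\big)$$
*and a mask in $\mathbb Z_\ell^3$, made of $\nu^3$ equal cubes centred on the lattice $(\ell/\nu)\mathbb Z^3$, with the following properties. The mask removes a fraction $O(\log^{-3}(\nu NX/\epsilon))$ of the $n=\ell^3$ voxels. From any LP instance of size at most $N$, one can compute in time $\widetilde O(n)$ a rational $b$ and a tolerance $\zeta=(\epsilon/nX)^{O(1)}$ such that:*

1. *Every $\zeta$-minimizer yields, in time $\widetilde O(n)$, a vector $x\ge0$ with $\|Ex-f\|_\infty\le\epsilon$.*
2. *The minimizer is unique, has at most $n/(8\nu^3)$ nonzero entries, and has linearly independent active columns.*

*Consequently, for any fixed $\nu$, an $\widetilde O(n^\alpha)$ algorithm for these masks solves LP in time $\widetilde O(N^{3\alpha/2})$.*

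*Proof.* **The mask.** Let $q$ be the least even integer with $q^2\ge8N$, and let $p=26q+2$. The shape $(p,p,p)$ has room for $N$. Let $K$ be a sufficiently large multiple of $\log(\nu NX/\epsilon)$, and put
$$J=2000K,\qquad m=\nu Jp,\qquad\rho=12K,\qquad\ell=2\rho m.$$
Let $\mathcal M_0$ be the set of $l\in\mathbb Z_m^3$ at sup-distance less than $p/2$ from $Jp\,\mathbb Z^3$. In (3.4), neighbouring punches merge. The mask $\mathcal M$ consists of the cubes of radius $(p-1)\rho$ centred on $(\ell/\nu)\mathbb Z^3$. It covers at most a fraction $1/J$ of any grid line, and at most a fraction $J^{-3}$ of the volume.

**A dual array.** Apply Proposition 4.2 to $E^\top$, so that
$$(W\pi)_{\mathrm{in}(i)}=\pi_i,\qquad (W\pi)_{\mathrm{out}(j)}=(E^\top\pi)_j.$$
The functional
$$v\longmapsto\sum_j\bar x_j\,v_{\mathrm{out}(j)}-\sum_if_i\,v_{\mathrm{in}(i)}$$
vanishes on the range of $W$. By claim 2 of that proposition, its modulus on $\mathcal L$ is $\lesssim\|v_{\Gamma\setminus O}\|$. It is therefore represented on $\mathcal L$ by a vector supported outside $O$, of norm $\lesssim1$. Subtracting that vector gives an array $\bar z$ with
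$$\bar z\perp\mathcal L,\qquad\|\bar z\|\le Y,\qquad\bar z_{\mathrm{out}(j)}=\bar x_j,\qquad\bar z_{\mathrm{in}(i)}=-f_i,$$
and $\bar z=0$ on the rest of $O$. Here $Y=(nX)^C$ does not depend on $\bar x$.

**Arrays as spectra.** For a cell $c$, let $s(c)=(-1)^{c_0+c_1+c_2}$. Define an isometry $\iota$ from arrays to vectors on $\mathbb Z_m^3$ by $(\iota v)_{\nu Jc}=s(c)v_c$, with zeros elsewhere.

The space $\mathcal L$ consists of the arrays on $\mathbb Z_p^3$ whose spectrum contains only points with a zero coordinate. Multiplication by $s$ shifts each coordinate of the spectrum by $p/2$. No point of $\mathcal M_0$ has a coordinate congruent to $p/2$ modulo $p$. Therefore
$$\iota v\perp\mathcal N\qquad(v\in\mathcal L).\tag{5.2}$$
For the same reason, $\bar z\perp\mathcal L$ gives an expansion $s(c)\bar z_c=\sum_{\|l\|_\infty<p/2}\gamma_le^{2\pi \mathrm i\,l\cdot c/p}$. The real vector
$$\tilde z_t=\mathbf 1_{\{t\in\nu\mathbb Z^3\}}\sum_{\|l\|_\infty<p/2}\gamma_le^{2\pi \mathrm i\,l\cdot t/m}$$
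lies in $\mathcal N$ and satisfies $\|\tilde z\|_\infty\le Y$. It agrees with $\iota\bar z$ at every point $\nu Jc$.

**The data.** Let $\mathcal G=\nu\mathbb Z^3\cap[1,\ell/3]^3$. Call $t\in\mathcal G$ *prescribed* if $t\equiv\nu Jc\pmod m$ for some $c\in O$, and *free* otherwise. At a prescribed point, set $g_t=s(c)$ if $c$ is an output cell, and $g_t=0$ otherwise.

Complete $g$ by applying Lemma 3.3 along each line of $\mathcal G$ in the first direction, with $T=\ell/(3\nu)$. Prescribed points are at least $J$ steps apart. Since $\nu(T+100K^2)<\ell/2$, the result is a function on $\mathcal Q\cap\nu\mathbb Z^3$, equal to $\pm1$ at all free points.

For $j\in\mathcal M$, the first coordinate of $\nu j/\ell$ is within $1/(2J)=1/(4000K)$ of an integer. Lemma 3.3 and (3.2) therefore give $\|Mg\|\lesssim\zeta$.

Let $z^0$ be the array equal to $f_i$ at $\mathrm{in}(i)$ and zero elsewhere. Let $g^{\mathrm{free}}$ be the restriction of $g$ to the free points. Put
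$$y=U\iota z^0+Yg^{\mathrm{free}},$$
and let $b$ approximate $M_\perp(y+g)$ within $\zeta$.

Consider $\bar\beta=y+U\tilde z$, which is supported in $\mathcal G$.

- At a free point, $g_t\bar\beta_t\ge0$, because $\|\tilde z\|_\infty\le Y$.
- At a prescribed point over $\mathrm{out}(j)$, we have $\bar\beta_t=g_tw_t\bar x_j$.
- At every other prescribed point, $\bar\beta_t=0$.

Thus $\Phi(\bar\beta)=\frac12\|M_\perp U\tilde z\|^2\lesssim\zeta$. Lemma 3.1(b) and (c) apply, and claim 2 follows.

**Decoding.** Let $\beta$ be a $\zeta$-minimizer. Put $z=\iota^\top V^\top\beta$ and $x'_j=z_{\mathrm{out}(j)}$. For $c\in O$, the entry $z_c$ involves prescribed points only. Hence $x'_j\ge-\Phi(\beta)$, and $|z_c|\le\Phi(\beta)$ on the other cells of $O$.

For a unit vector $\pi$, let $\theta=V\iota W\pi$. This vector vanishes at the free points, and $\|M\theta\|\lesssim\zeta$ by (5.2) and Lemma 3.2. Using $V^\top U=I$, we obtain
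$$\theta^\top(\beta-y)=(W\pi)^\top(z-z^0)=\pi^\top(Ex'-f)+\sum_{\substack{c\in O\\ c\text{ not an output}}}(W\pi)_c\,z_c .$$
The last sum is $\lesssim\zeta$ in modulus, and the left side is $\lesssim\sqrt\zeta$ in modulus by (3.3). Thus $\|Ex'-f\|\lesssim\sqrt\zeta$.

Return $x_j=\max(x'_j,0)$. Since $n=O(\nu^3K^6N^{3/2})$, the choice of $K$ makes the error at most $\epsilon$. ∎

**Remark 3.** These theorems are consistent with the analyses in [9, 17] and with the experiments in [17]. The bounds there depend on a restricted isometry constant or on the smallest eigenvalue of the active Gram matrix. Our instances have a sparse and unique solution, independent active columns and a small, regular mask. These qualitative properties alone cannot guarantee a quasilinear running time, for any algorithm, unless all sparse linear programs can be solved in subquadratic time. We make no claim about strict complementarity.

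## 6. Conclusions and perspectives

At high accuracy and in the worst case, sparse DFT recovery with missing samples has the same complexity as linear programming, up to logarithmic factors. The whole program can be stored in the observed data, while the matrix remains a fixed partial Fourier matrix. The three-dimensional Bragg geometry with cubic punches is already universal, with $\widetilde O(N^{3/2})$ voxels.

The reductions use adversarial data, large constants and inverse-polynomial tolerances. They do not restrict first-order methods such as [10] at modest accuracy, and they say nothing about typical experimental data. We do not know whether the exponent $3/2$ in Theorem 5.4 can be lowered, or whether it holds for spherical punches. The complexity of a single gap in one dimension and of a single square punch in two dimensions is also left open.

## References

1. V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.
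2. L. Bluestein, *A linear filtering approach to the computation of discrete Fourier transform*, IEEE Trans. Audio Electroacoust., 18 (1970), pp. 451–455.
3. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, FOCS, 2022.
4. M. B. Cohen, Y. T. Lee, and Z. Song, *Solving linear programs in the current matrix multiplication time*, J. ACM, 68 (2021).
5. R. Cole, K. Ost, and S. Schirra, *Edge-coloring bipartite multigraphs in $O(E\log D)$ time*, Combinatorica, 21 (2001), pp. 5–12.
6. J. A. De Loera and S. Onn, *All linear and integer programs are slim 3-way transportation programs*, SIAM J. Optim., 17 (2006), pp. 806–821.
7. M. Ding, R. Kyng, and P. Zhang, *Two-commodity flow is equivalent to linear programming under nearly-linear time reductions*, arXiv:2201.11587, 2022.
8. D. L. Donoho and P. B. Stark, *Uncertainty principles and signal recovery*, SIAM J. Appl. Math., 49 (1989), pp. 906–931.
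9. K. Fountoulakis, J. Gondzio, and P. Zhlobich, *Matrix-free interior point method for compressed sensing problems*, Math. Program. Comput., 6 (2014), pp. 1–31.
10. M. A. T. Figueiredo, R. D. Nowak, and S. J. Wright, *Gradient projection for sparse reconstruction*, IEEE J. Sel. Top. Signal Process., 1 (2007), pp. 586–597.
11. I. J. Good, *The interaction algorithm and practical Fourier analysis*, J. Roy. Statist. Soc. Ser. B, 20 (1958), pp. 361–372.
12. C. S. Güntürk, *One-bit sigma-delta quantization with exponential accuracy*, Comm. Pure Appl. Math., 56 (2003), pp. 1608–1630.
13. D. Harvey and J. van der Hoeven, *Integer multiplication in time $O(n\log n)$*, Ann. of Math., 193 (2021), pp. 563–617.
14. H. Hassanieh, P. Indyk, D. Katabi, and E. Price, *Simple and practical algorithm for sparse Fourier transform*, SODA, 2012.
15. A. Itai, *Two-commodity flow*, J. ACM, 25 (1978), pp. 596–611.
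16. J. A. Kelner, *Solving linear systems in $\widetilde O(mn\log\frac{\kappa}{\epsilon})$ bit operations*, arXiv:2609.38101, 2026.
17. W. Kuang, V. Rao, A. Montoison, F. Pacaud, and M. Anitescu, *Recovering sparse DFT from missing signals via interior point method on GPU*, arXiv:2502.04217, 2025.
18. R. Kyng and P. Zhang, *Hardness results for structured linear systems*, arXiv:1705.02944, 2017.
19. A. M. Tillmann, *Equivalence of linear programming and basis pursuit*, Proc. Appl. Math. Mech., 15 (2015), pp. 735–738.
20. R. J. Vanderbei, *Fast Fourier optimization: sparsity matters*, arXiv:1209.0617, 2012.
21. D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks, 94 (2017), pp. 103–114.
22. *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403, 2026.
23. D. A. Lorenz, *Constructing test instances for basis pursuit denoising*, IEEE Trans. Signal Process., 61 (2013), pp. 1210–1214.
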